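\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\tr}{\intercal}
\newcommand{\Cz}{\mathcal{C}_0}
\newcommand{\Es}{E_{\mathrm{s}}}
\newcommand{\Eu}{E_{\mathrm{u}}}
\newcommand{\Au}{A_{\mathrm{u}}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\epf}{\hfill$\blacksquare$}

\title{\LARGE Threshold-based event-triggered receding horizon control:\\ an exact stability test and horizon-independent bounds}
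\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study receding horizon linear-quadratic control of a stabilizable linear plant whose input is forced to zero while the state is below a threshold $\varepsilon$. Demirel, Ghadimi, Quevedo and Johansson proved practical stability of this loop using a condition on the terminal weight. For exponentially unstable plants, their ultimate bound grows exponentially with the horizon $N$. We first show that, for every horizon and all positive semi-definite state and terminal weights, the loop is practically stable if and only if the threshold-free receding horizon gain is stabilizing. Under detectability, the ultimate bound is at most $C\varepsilon$ for all stabilizing horizons, with $C$ independent of $N$. We then show that long horizons help when the plant is undisturbed and the state weight is positive definite. If no eigenvalue lies on the unit circle, the state is exponentially small in $N$ during most of the first $N$ steps. This holds for all initial states in a bounded region above the threshold, apart from a set of exponentially small volume. If one control action can cancel all modes that are not asymptotically stable, every trajectory has long-run communication rate $O(1/N)$, and this order can be attained. An example shows that neither the exceptional set nor the one-step condition can be dropped.
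\end{abstract}

\section{Introduction}

Linear-quadratic design usually assumes that the actuator receives a new command at every sampling instant. When commands are expensive, one can limit their number~\cite{ImB06}, optimize the transmission schedule together with the input~\cite{NiO26}, or promote sparsity through the cost~\cite{OIN26}. One can also let the state determine the schedule. Lehmann et al.~\cite{LHJ13} recompute a predictive control law when the prediction error becomes large, and Speril\u{a} et al.~\cite{SOD25} design a region of the state space in which the plant runs in open loop.

Demirel, Ghadimi, Quevedo and Johansson~\cite{DGQJ18} placed such a rule inside the optimal control problem: the input must vanish whenever $\|\x\|_\infty<\varepsilon$. The resulting problem is non-convex. Their main theorem~\cite[Thm.~1]{DGQJ18} states that its receding horizon implementation is practically stable, with ultimate bound
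\begin{equation}\label{eq:old}
\mu=\sqrt{\frac{\kappa\,\lambda_{\max}(A^\tr PA+Q)\,n\,\varepsilon^2}{\lambda_{\min}^2(Q)}} .
\end{equation}
The proof uses $Q\succ0$ and a Lyapunov inequality for the terminal weight $P$, and it requires the optimal cost to be at most $\kappa\|\x\|^2$. As explained in Section~\ref{sec:problem}, this makes \eqref{eq:old} grow at least like $\rho(A)^N$ with the horizon $N$. We are not aware of a later improvement of this theorem.

Related questions have been studied for other model predictive control (MPC) schemes. For finite input alphabets, practical stability has been analyzed by comparing the optimal input with a linear law~\cite{QGD04,AgQ13}, a viewpoint that we borrow. Stability and performance without terminal conditions are treated in~\cite{GMTT05,Gru13}. We use the turnpike idea of~\cite{Gru13}, which is to modify a trajectory where it passes near the equilibrium. Those works, however, rely on controllability or regularity properties at the equilibrium, and the threshold removes all control authority there. It is also known that economic MPC can perform poorly for arbitrarily long horizons~\cite{MuG16,SHMA22}, and that a receding horizon implementation can lose sparsity~\cite{OIN26}. Finally, exact stability tests cannot be taken for granted: for general constrained linear MPC, global asymptotic stability is undecidable~\cite{Lof26}.

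\subsubsection*{Contributions}
We analyze the controller of~\cite{DGQJ18} without changing it, and obtain three results.
\begin{itemize}
\item[(i)] For every $N$ and all $Q,P\succeq0$, the loop is practically stable if and only if one explicit matrix is Schur. Under detectability, the ultimate bound is $O(\varepsilon)$ uniformly over all stabilizing horizons. This order is optimal when $\rho(A)>1$ (Theorem~\ref{thm:main}).
\item[(ii)] If $Q\succ0$, no eigenvalue of $A$ lies on the unit circle and $N$ is large, the state stays below $e^{-cN}\varepsilon$ during most of the first $N$ steps. This holds for all initial states in a bounded region above the threshold, apart from a set of exponentially small volume (Theorem~\ref{thm:most}).
\item[(iii)] If $Q\succ0$ and one control action can cancel all modes with $|\lambda|\ge1$, every trajectory has long-run communication rate $O(1/N)$. If also no eigenvalue lies on the unit circle, the time average of $\|\x(t)\|_\infty$ is $O(\varepsilon/N)$. Matching lower bounds hold when all eigenvalues satisfy $|\lambda|>1$ (Theorem~\ref{thm:rate}).
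\end{itemize}
Results (ii) and (iii) concern the undisturbed plant, as does \eqref{eq:old}. Proposition~\ref{prop:counter} shows that the exceptional set in (ii) and the one-step condition in (iii) cannot be dropped.

\subsubsection*{Outline}
Section~\ref{sec:problem} states the finite horizon problem. Section~\ref{sec:subopt} constructs control actions whose excess cost is bounded independently of the horizon. Section~\ref{sec:rhc} contains the closed-loop theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\subsubsection*{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $\|\x\|_M^2\triangleq\x^\tr M\x$ for $M\succeq0$. The spectral radius of $A$ is $\rho(A)$. A matrix is \emph{Schur} if its spectral radius is less than one, and \emph{hyperbolic} if it has no eigenvalue of modulus one. The real invariant subspaces of $A$ belonging to the eigenvalues with $|\lambda|<1$ and $|\lambda|\ge1$ are $\Es$ and $\Eu$. The projection onto $\Eu$ along $\Es$ is $\Pi$, and $\Au$ is the restriction of $A$ to $\Eu$.

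\section{The Finite Horizon Problem with a Threshold}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
\x(t+1)=A\x(t)+B\bu(t),\qquad \x(t)\in\mathbb{R}^n,\quad \bu(t)\in\mathbb{R}^m .
\end{equation}
Throughout the paper, $(A,B)$ is stabilizable, $Q,P\succeq0$ and $R\succ0$. We put $q\triangleq\lambda_{\min}(Q)$. For a threshold $\varepsilon>0$, let
\[
\Cz\triangleq\{\x:\|\x\|_\infty<\varepsilon\},\qquad \mathcal{S}\triangleq\mathbb{R}^n\setminus\Cz .
\]
An \emph{event} of a trajectory $(\x_k,\bu_k)$ of \eqref{eq:plant} is an instant $k$ with $\x_k\in\mathcal{S}$. These are the instants at which the controller transmits. The trajectory is \emph{admissible} if $\bu_k=\bm0$ at all other instants. With $\ell(\x,\bu)\triangleq\|\x\|_Q^2+\|\bu\|_R^2$, the problem posed in~\cite{DGQJ18} is
\begin{equation}\label{eq:ocp}
V_N(\x)\triangleq\min\Big\{\|\x_N\|_P^2+\sum_{k=0}^{N-1}\ell(\x_k,\bu_k)\;:\;(\x_k,\bu_k)\text{ admissible},\ \x_0=\x\Big\}.
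\end{equation}
We call a feasible trajectory of \eqref{eq:ocp} a \emph{plan}, and count its events among $0,\dots,N-1$. The admissible input sequences form a closed set containing zero and the cost is coercive, so the minimum is attained. The minimizer need not be unique. We write $V_\infty(\x)$ for the infimum of $\sum_{k\ge0}\ell(\x_k,\bu_k)$ over infinite admissible trajectories from $\x$.

Without the threshold, the problem is solved by the Riccati recursion $P_0=P$,
\[
H_k=R+B^\tr P_{k-1}B,\qquad K_k=-H_k^{-1}B^\tr P_{k-1}A,\qquad P_k=Q+A^\tr P_{k-1}A-K_k^\tr H_kK_k .
\]
Indeed, the standard completion of squares shows that every trajectory satisfies
\begin{equation}\label{eq:squares}
\|\x_N\|_P^2+\sum_{k=0}^{N-1}\ell(\x_k,\bu_k)=\|\x_0\|_{P_N}^2+\sum_{k=0}^{N-1}\|\bu_k-K_{N-k}\x_k\|_{H_{N-k}}^2 .
\end{equation}
The threshold-free receding horizon loop has the system matrix
\[
A_N\triangleq A+BK_N .
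\]

\subsubsection*{Discussion}
Let $Q\succ0$. If $\x$ is small enough, no event can occur within the horizon, and $V_N(\x)$ is the open-loop cost. Any $\kappa$ with $V_N(\x)\le\kappa\|\x\|^2$ for all $\x$ therefore satisfies
\[
\kappa\ge q\|A^{N-1}\|^2\ge q\,\rho(A)^{2N-2}.
\]
Hence a better choice of $\kappa$ cannot remove the growth in \eqref{eq:old}. We instead bound the difference $V_N(\x)-\|\x\|_{P_N}^2$, and only on $\mathcal{S}$, where the controller makes its decisions.

\section{Construction of sub-optimal control actions}\label{sec:subopt}

Suppose that a plan applies a linear law outside $\Cz$ and lets an unstable plant drift inside. Such a plan typically pays for each new escape from $\Cz$, so its cost grows with $N$. We avoid this by keeping the state \emph{outside} $\Cz$ until its component in $\Eu$ has been removed exactly.

By stabilizability, $(\Au,\Pi B)$ is controllable. Choose a deadbeat gain $F=F\Pi$ for this pair, and put $A_F\triangleq A+BF$. Then $A_F$ is Schur, $\Pi A_F=\Pi A_F\Pi$, and there is a least integer $\nu\in\{0,\dots,n\}$ with $\Pi A_F^\nu=0$. If $\nu\ge1$, then $\Pi A_F^{\nu-1}B\ne0$. Otherwise $\Pi A_F^{\nu-1}$ would vanish on the ranges of all the matrices $\Pi A_F^jB$, which span $\Eu$, contradicting the minimality of $\nu$. Fix $\bv\in\mathbb{R}^m$ with $\Pi A_F^{\nu-1}B\bv\ne\bm0$, and define
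\[
\bb\triangleq B\bv,\qquad \vartheta\triangleq\sum_{k=0}^{\nu-1}\frac{1}{\|A_F^k\bb\|_\infty}<\infty .
\]
If $\nu=0$, that is, if $A$ is Schur, take $\bv=\bm0$ and $\vartheta=0$.

\begin{lemma}\label{lem:push}
For every $\bxi\in\mathbb{R}^n$ there is $\theta\in[-\vartheta\varepsilon,\vartheta\varepsilon]$ such that the trajectory generated by $\bu_k=F\x_k$ from $\x_0=\bxi+\theta\bb$ is admissible. It satisfies $\x_k\in\Es$ and $\bu_k=\bm0$ for all $k\ge\nu$.
\end{lemma}

To estimate the cost of this maneuver, fix a matrix $S$ with
\begin{equation}\label{eq:S}
S\succeq P,\qquad S\succeq Q+F^\tr RF+A_F^\tr SA_F .
\end{equation}
The solution of $S=A_F^\tr SA_F+Q+F^\tr RF+P$ is one choice. Define
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\vartheta^2\big(\|\bv\|_R^2+\|\bb\|_S^2\big)+\Big(\sqrt{n\lambda_{\max}(S)}+\vartheta\|\bb\|_S\Big)^2,\qquad
\gamma\triangleq\sqrt{\max\{\Gamma,\;n\lambda_{\max}(A^\tr SA)\}} .
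\end{equation}
These numbers depend on neither $N$ nor $\varepsilon$.

\begin{lemma}\label{lem:gap}
For all $N\ge1$, we have $P_N\preceq S$ and
\[
\|\x\|_{P_N}^2\le V_N(\x)\le\|\x\|_{P_N}^2+\Gamma\varepsilon^2\qquad\text{for all }\x\in\mathcal{S}.
\]
\end{lemma}

The plan that gives the upper bound follows the unconstrained optimum until that trajectory is about to enter $\Cz$, and then applies Lemma~\ref{lem:push}. Computing it takes one Riccati recursion and the choice of a point outside at most $n$ intervals.

\section{Receding horizon control}\label{sec:rhc}

A \emph{closed-loop trajectory} is a solution of \eqref{eq:plant} in which each $\bu(t)$ is the first input of some minimizer of \eqref{eq:ocp} at $\x(t)$. Our results hold for every choice of minimizers. We use the same notion of practical stability as~\cite{DGQJ18}; it is recalled in Definition~\ref{def:ups} of the Appendix.

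\subsection{Practical stability}

\begin{theorem}\label{thm:main}
Let $(A,B)$ be stabilizable, $Q,P\succeq0$ and $R\succ0$, and let $\gamma$ be given by \eqref{eq:Gamma}.
\begin{itemize}
\item[(a)] For every $N\ge1$, the closed loop is uniformly practically asymptotically stable if and only if $A_N$ is Schur. In that case,
\begin{equation}\label{eq:tube}
\|\x(t)-A_N^t\x(0)\|_\infty\le\mu_N\triangleq\gamma\varepsilon\sum_{j=0}^\infty\|A_N^jBH_N^{-1/2}\|\qquad\text{for all }t\ge0 .
\end{equation}
\item[(b)] If $(Q,A)$ is detectable, then $A_N$ is Schur for all large $N$. Moreover, there are $C>0$ and $\sigma\in(0,1)$, independent of $N$ and $\varepsilon$, such that
\[
\|\x(t)\|_\infty\le C\sigma^t\|\x(0)\|+C\varepsilon
\]
for all $t\ge0$ and every $N$ for which $A_N$ is Schur.
\item[(c)] Suppose that $Q\succ0$ and that $(A+BK)^\tr P(A+BK)-P+Q+K^\tr RK\preceq0$ for some $K$. Put $p\triangleq\lambda_{\max}(P)$ and $\alpha\triangleq\sqrt{1-q/p}$. Then, for all $N\ge1$ and $t\ge0$,
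\[
\|\x(t)\|_\infty\le\sqrt{\frac pq}\;\alpha^t\|\x(0)\|+\frac{\gamma\,\varepsilon}{(1-\alpha)\sqrt q} .
\]
\item[(d)] If $\rho(A)>1$, no admissible control law satisfies Definition~\ref{def:ups} with $\mu<\varepsilon$.
\end{itemize}
\end{theorem}

Part (a) shows that the threshold, whatever its size, neither creates nor destroys practical stability. The hypotheses of (c) cover those used to prove \eqref{eq:old}. Under them, a radius of order at least $\rho(A)^N\varepsilon$ is replaced by a fixed multiple of $\varepsilon$, and by (d) only the constant can be improved when $\rho(A)>1$. We do not claim that our constant is smaller than \eqref{eq:old} for every short horizon.

\begin{remark}
The upper bounds in Theorem~\ref{thm:main} use only that the plan chosen at an event costs at most $\|\x\|_{P_N}^2+\Gamma\varepsilon^2$. They therefore hold for any heuristic, including the greedy and ADMM methods of~\cite{DGQJ18}, provided that the plan of Lemma~\ref{lem:gap} is used whenever the heuristic output is inadmissible or more expensive. If a disturbance with $\|\bm w(t)\|\le\bar w$ is added to \eqref{eq:plant}, the same proof gives \eqref{eq:tube} with the extra term $\bar w\sum_{j\ge0}\|A_N^j\|$.
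\end{remark}

\subsection{Long horizons}

Theorem~\ref{thm:main}(d) concerns the peaks of the state. The next two theorems show that the state can be much smaller between the peaks. The first places no rank condition on $B$.

\begin{theorem}\label{thm:most}
Let $Q\succ0$ and let $A$ be hyperbolic. For all $\varrho>1$ and $\delta\in(0,1)$ there are $c>0$ and $N_0$, independent of $\varepsilon$, with the following property. For each $N\ge N_0$ there is a set $\mathcal{E}\subset\mathbb{R}^n$ of volume at most $e^{-cN}\varepsilon^n$ such that every closed-loop trajectory with $\varepsilon\le\|\x(0)\|_\infty\le\varrho\varepsilon$ and $\x(0)\notin\mathcal{E}$ satisfies
\begin{gather}
\|\x(t)\|_\infty\le e^{-cN}\varepsilon\qquad\text{for }\delta N\le t\le N,\label{eq:small}\\
\Big|\sum_{t=0}^{N}\ell(\x(t),\bu(t))-V_\infty(\x(0))\Big|\le e^{-cN}\varepsilon^2 .\label{eq:nearopt}
\end{gather}
\end{theorem}

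To cover all initial states and all late times, we use the condition
\begin{equation}\label{eq:rank}
\operatorname{im}B+\Es=\mathbb{R}^n .
\end{equation}
It says that one control action can cancel the component of the state in $\Eu$. It holds if $B$ has rank $n$, and for every stabilizable plant with $\dim\Eu\le1$. An instance is the second-order plant in~\cite[Ex.~2]{DGQJ18}, whose eigenvalues are $0.7$ and $1.7$.

\begin{theorem}\label{thm:rate}
The following statements hold with constants $N_0$, $M$ and $C$ that depend only on the plant and the weights.
\begin{itemize}
\item[(a)] Let $Q\succ0$, assume \eqref{eq:rank}, and let $N\ge N_0$. For every closed-loop trajectory there is $t_0$ such that each window $\{s,\dots,s+N-1\}$ with $s\ge t_0$ contains at most $M$ events. If $A$ is also hyperbolic, then
\begin{equation}\label{eq:mean}
\frac1N\sum_{t=s}^{s+N-1}\|\x(t)\|_\infty\le\frac{C\varepsilon}{N}\qquad\text{for all }s\ge t_0 .
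\end{equation}
\item[(b)] Suppose that all eigenvalues of $A$ satisfy $|\lambda|>1$, and let $N\ge1$. Every closed-loop trajectory with $\x(0)\ne\bm0$ has infinitely many events, and consecutive events are at most $CN$ steps apart.
\end{itemize}
\end{theorem}

Since $\|\x(t)\|_\infty\ge\varepsilon$ at each event, (b) also bounds the time average of the state from below. When both parts apply, every nonzero trajectory therefore has communication rate $\Theta(1/N)$ and mean state norm $\Theta(\varepsilon/N)$.

\begin{remark}
If the controller may be modified, Lemma~\ref{lem:push} yields exact convergence through the terminal constraint of Rawlings and Muske~\cite{RaM93}. Let $Q\succ0$ and $N\ge\nu+1$, choose $P$ with $\|A\x\|_P^2+\|\x\|_Q^2\le\|\x\|_P^2$ on $\Es$, and add the constraint $\x_N\in\Es$ to the problem solved at events. Lemma~\ref{lem:push}, with $\bxi=A\x$ and first input $\theta\bv$, shows that this problem is feasible on all of $\mathcal{S}$. From the first event on, the shifted plan extended by zero inputs stays feasible, and its cost decreases by at least the stage cost incurred. Hence a trajectory with at least one event has finite cost, has finitely many events, and converges to the origin.
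\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Comparison of the bounds for a scalar plant}

Let $A=2$, $B=1$, $Q=16$, $R=1$ and $P=20$. The hypotheses of Theorem~\ref{thm:main}(c) hold with $K=-2$. The open-loop cost gives $\kappa\ge20\cdot4^N$, so \eqref{eq:old} exceeds $2.7\cdot2^N\varepsilon$. With $F=-2$, $\bv=1$ and $S=20$, we get $\gamma^2=101$. Since $H_N\ge17$ and $A_N=2/H_N$, \eqref{eq:tube} gives $\mu_N<2.8\,\varepsilon$ for every $N$. At $N=20$ the two bounds differ by about six orders of magnitude.

Here the communication rate can be computed exactly. If $\varepsilon\le|x|<2\varepsilon$, the deadbeat plan costs $20x^2<16x^2+16\varepsilon^2$, so an optimal plan has no second event. Minimizing over the first input gives the next state $2x/\omega_N$, where $\omega_N=(19\cdot4^N-13)/3$. For $0<|x(0)|<2\varepsilon$, the quantity $\log_2|x(t)|$ thus stays bounded, gains one at every step, and loses $\log_2\omega_N$ at every event. The rate is therefore $1/\log_2\omega_N\sim1/(2N)$.

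\subsection{A plant for which long horizons do not reduce the worst-case rate}

Consider the state $(\z,\xi_1,\xi_2,\xi_3)\in\mathbb{R}^3\times\mathbb{R}^3$, the input $(w,v_1,v_2)$, and the dynamics
\begin{equation}\label{eq:cex}
\z^+=\lambda O(\z+\bg w),\qquad \xi_1^+=v_1,\qquad \xi_2^+=v_2,\qquad \xi_3^+=2\xi_2 .
\end{equation}
Here $\lambda=1.7$, $\bg=(1,\sqrt3,0)$, and $O$ is the rotation $(z_1,z_2,z_3)\mapsto(z_1,z_3,-z_2)$. Take $P=0$ and
\begin{equation}\label{eq:cexcost}
\ell=2\|\z\|^2+w^2+0.5\,(\xi_1^2+v_1^2)+0.88\,(\xi_2^2+\xi_3^2+v_2^2).
\end{equation}
This plant is controllable and hyperbolic, and $Q\succ0$, but \eqref{eq:rank} fails.

\begin{proposition}\label{prop:counter}
For \eqref{eq:cex}--\eqref{eq:cexcost} and every sufficiently large $N$, there is an initial state with $\|\x(0)\|_\infty=\varepsilon$ from which every closed-loop trajectory has an event in each pair of consecutive instants.
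\end{proposition}

In this example, $\z$ is of order $\lambda^{-N}\varepsilon$ and matters only near the end of the horizon. At each event, the controller uses the $\xi$-states to trigger exactly one more event, at which it intends to correct $\z$ for the last time. When that event arrives, the horizon has moved, and one more event is again worthwhile. Thus the set $\mathcal{E}$ cannot be omitted from Theorem~\ref{thm:most}, and \eqref{eq:rank} cannot be omitted from Theorem~\ref{thm:rate}(a).

\section{Conclusion}\label{sec:conclusion}

We showed that, from any state above the threshold, the triggering rule raises the optimal cost by at most a constant independent of the horizon. This led to an exact test for practical stability and, under detectability, to an ultimate bound that is uniform over all stabilizing horizons. For positive definite state weights, we obtained exponentially small states on a window of length proportional to $N$ for hyperbolic plants and most initial states, and a communication rate $O(1/N)$ under \eqref{eq:rank}. That rate fails for some plants. We do not know whether it holds for almost every plant.

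\section{Appendix}

We first recall the stability notion used in~\cite{DGQJ18}, with domain $\mathbb{R}^n$.

\begin{definition}\label{def:ups}
A closed loop is \emph{uniformly practically asymptotically stable}, with ultimate bound $\mu\ge0$, if there is a $\mathcal{KL}$-function $\beta$ such that all its trajectories satisfy $\|\x(t)\|_\infty\le\beta(\|\x(0)\|,t)+\mu$ for all $t\ge0$.
\end{definition}

\pf{Lemma~\ref{lem:push}}
For $0\le k<\nu$, the set of $\theta$ with $A_F^k(\bxi+\theta\bb)\in\Cz$ is an open interval, possibly empty, of length at most $2\varepsilon/\|A_F^k\bb\|_\infty$. These lengths sum to at most $2\vartheta\varepsilon$, so the open intervals cannot cover the closed interval $[-\vartheta\varepsilon,\vartheta\varepsilon]$. For an uncovered $\theta$, all of $0,\dots,\nu-1$ are events. For $k\ge\nu$, we have $\Pi\x_k=\bm0$ and hence $\bu_k=F\Pi\x_k=\bm0$. \epf

\pf{Lemma~\ref{lem:gap}}
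By \eqref{eq:S}, the feedback $F$ started at $\y$ costs at most $\|\y\|_S^2$ over any horizon, terminal cost included. Hence $P_k\preceq S$ for all $k\ge0$. The lower bound on $V_N$ follows from \eqref{eq:squares}.

Consider the unconstrained optimal trajectory from $\x\in\mathcal{S}$. If its states at $0,\dots,N-1$ lie in $\mathcal{S}$, it is admissible and we are done. Otherwise, let $\tau\in\{1,\dots,N-1\}$ be the first instant at which it lies in $\Cz$, and let $\bxi$ be its state there. Take $\theta$ from Lemma~\ref{lem:push}, add $\theta\bv$ to the input at the event $\tau-1$, and apply $F$ from time $\tau$ on. The new trajectory is admissible and has $\x_\tau=\bxi+\theta\bb$.

In the sum on the right of \eqref{eq:squares}, the terms with $k<\tau-1$ vanish, and the term $k=\tau-1$ is at most $\theta^2(\|\bv\|_R^2+\|\bb\|_S^2)$. By \eqref{eq:squares} with horizon $N-\tau$, the remaining terms sum to at most the cost incurred from time $\tau$ on. This cost is at most
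\[
\|\bxi+\theta\bb\|_S^2\le\Big(\sqrt{n\lambda_{\max}(S)}+\vartheta\|\bb\|_S\Big)^2\varepsilon^2 .
\]
The total is at most $\Gamma\varepsilon^2$. \epf

\pf{Theorem~\ref{thm:main}}
Put $\bd(t)\triangleq\bu(t)-K_N\x(t)$. If $\x(t)\in\mathcal{S}$, then $\|\bd(t)\|_{H_N}^2$ is the term $k=0$ of \eqref{eq:squares} for an optimal plan, so it is at most $\Gamma\varepsilon^2$ by Lemma~\ref{lem:gap}. If $\x(t)\in\Cz$, then $\bu(t)=\bm0$, and $P_N\succeq Q$ gives
\[
\|\bd(t)\|_{H_N}^2=\x(t)^\tr(Q+A^\tr P_{N-1}A-P_N)\x(t)\le\|A\x(t)\|_S^2\le n\lambda_{\max}(A^\tr SA)\varepsilon^2 .
\]
In both cases,
\begin{equation}\label{eq:pert}
\x(t+1)=A_N\x(t)+B\bd(t),\qquad\|\bd(t)\|_{H_N}\le\gamma\varepsilon .
\end{equation}

\emph{(a)} If $A_N$ is Schur, iterating \eqref{eq:pert} gives \eqref{eq:tube}, and hence practical stability.

For the converse, we first show that if the unconstrained optimal trajectory $(\x_k,\bu_k)$ from $\x_0$ passes through the origin, then $A_N^N\x_0=\bm0$. Its inputs are linear feedbacks, so it has $\x_N=\bm0$. The unconstrained problem is strictly convex in the inputs. A trajectory is thus its unique minimizer exactly when there are multipliers with
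\[
\bm\psi_N=P\x_N,\qquad \bm\psi_k=Q\x_k+A^\tr\bm\psi_{k+1}\ \ (1\le k<N),\qquad R\bu_k+B^\tr\bm\psi_{k+1}=\bm0\ \ (0\le k<N).
\]
Since $\x_N=\bm\psi_N=\bm0$, these equations still hold after we drop the first step and append $\bu_N=\bm0$ and $\x_{N+1}=\bm\psi_{N+1}=\bm0$. The shifted trajectory is therefore optimal from $\x_1=A_N\x_0$, and it again ends at the origin. By induction, $\x_k=A_N^k\x_0$ for $k\le N$, which proves the claim.

Now let $A_N$ have an eigenvalue $\lambda$ with $|\lambda|\ge1$. There is an $A_N$-invariant real line or plane $E$, with a norm $|\cdot|_E$ such that $|A_N\x|_E=|\lambda|\,|\x|_E$. By the claim, each of the linear maps $\x_0\mapsto\x_k$ is injective on $E$. Hence, if $\x_0\in E$ and $|\x_0|_E$ is large enough, all the states $\x_k$ lie in $\mathcal{S}$. The unconstrained optimum is then the unique minimizer of \eqref{eq:ocp}. The next closed-loop state is $A_N\x_0\in E$, and its norm is no smaller. So there are arbitrarily large initial states with $|\x(t)|_E\ge|\x(0)|_E$ for all $t$, and no ultimate bound exists.

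\emph{(b)} If $(A,B)$ is stabilizable and $(Q,A)$ is detectable, the Riccati recursion converges from every $P_0\succeq0$ to the stabilizing solution of the algebraic Riccati equation; see~\cite[Sec.~4.4]{AnM79} for the dual statement. Hence $A_N$ converges to a Schur matrix. In a suitable norm, all $A_N$ with $N$ large are contractions with a common factor less than one. Only finitely many horizons remain, so $\|A_N^j\|\le C\sigma^j$ uniformly over all Schur $A_N$. Since $H_N\succeq R$, the assertion follows from \eqref{eq:tube}.

\emph{(c)} The hypothesis gives $P_1\preceq P_0$. The Riccati map is monotone, so $Q\preceq P_N\preceq P_{N-1}\preceq P$. From $P_N=Q+K_N^\tr RK_N+A_N^\tr P_{N-1}A_N$, we obtain
\[
A_N^\tr P_NA_N\preceq P_N-Q\preceq\alpha^2P_N,\qquad B^\tr P_NB\preceq H_N .
\]
By \eqref{eq:pert}, $\|\x(t+1)\|_{P_N}\le\alpha\|\x(t)\|_{P_N}+\gamma\varepsilon$. Iterate this inequality and use $qI\preceq P_N\preceq pI$.

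\emph{(d)} There are arbitrarily small $\x(0)$ for which $A^t\x(0)$ is unbounded. Every admissible trajectory follows this free motion until it reaches $\mathcal{S}$. Hence $\varepsilon\le\beta(\|\x(0)\|,0)+\mu$, and letting $\x(0)\to\bm0$ gives $\mu\ge\varepsilon$. \epf

\medskip
In the remaining proofs, we scale states and inputs so that $\varepsilon=1$. Each event then costs at least $q$. The letter $C$ denotes constants that may change from line to line. They may depend on the plant, the weights and the fixed numbers $r$ and $\varrho$, but not on $N$, $T$ or the trajectory. We fix $\sigma\in(0,1)$ such that $\|A^k(I-\Pi)\|\le C\sigma^k$ and, when $A$ is hyperbolic, $\|\Au^{-k}\Pi\|\le C\sigma^k$ for $k\ge0$. We often use the following fact: within its horizon, a plan agrees with the closed loop up to the next event, because both inputs are forced to zero in between.

Call an infinite trajectory \emph{finished at $T$} if $\x_k\in\Es$ and $\bu_k=\bm0$ for all $k\ge T$. Let $U_T(\x)$ be the infimum of $\sum_{k\ge0}\ell(\x_k,\bu_k)$ over admissible trajectories from $\x$ that are finished at $T$. Then $U_T\ge V_\infty$, and $U_T$ is nonincreasing in $T$. Let $Q\succ0$ and fix $r>0$. A finished trajectory of cost at most $r+2$ has $\|\x_k\|\le C\sigma^{k-T}$ for $k\ge T$. Truncating it at time $k$ shows that
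\begin{equation}\label{eq:trunc}
V_k(\x)\le U_T(\x)+C\sigma^{k-T}\qquad\text{if }k\ge T\text{ and }U_T(\x)\le r+1 .
\end{equation}
The next lemma provides a bound in the opposite direction. Its last step, which passes from approximate to exact feasibility by convexity, follows the idea of Robinson's error bound~\cite{Rob75}.

\begin{lemma}\label{lem:finish}
Let $Q\succ0$ and $r\ge q$. Consider all admissible trajectories with $\x_0\in\mathcal{S}$ and $J\triangleq\sum_{k=0}^{T-1}\ell(\x_k,\bu_k)\le r$.
\begin{itemize}
\item[(a)] If \eqref{eq:rank} holds and $\eta>0$, then, for all large $T$, each of them satisfies $U_T(\x_0)\le J+\eta$.
\item[(b)] If $A$ is hyperbolic, there is $a>0$ with the following property. For all large $T$ there is a set $\mathcal{E}_T$ of volume at most $e^{-aT}$ such that each of them with $\x_0\notin\mathcal{E}_T$ satisfies $U_T(\x_0)\le J+e^{-aT}$.
\end{itemize}
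\end{lemma}

\pf{Lemma~\ref{lem:finish}}
The states and inputs before time $T$ are bounded by $C$. There are at most $m_0\triangleq\lfloor r/q\rfloor$ events before $T$, and $0$ is one of them. Put $L\triangleq\lfloor T/m_0\rfloor-1$. By the pigeonhole principle, some event $\tau$ satisfies $\tau+L<T$ and $\x_{\tau+1},\dots,\x_{\tau+L}\in\Cz$. With $\y\triangleq\x_{\tau+1}$, we have $\x_{\tau+1+k}=A^k\y$ for $0\le k<L$.

\emph{(a)} We have $\sum_{k<L}\|A^k\Pi\y\|^2\le\|\Pi\|^2r/q$. No nonzero $\z\in\Eu$ has $A^k\z\to\bm0$. The continuous functions $\sum_{k<L}\|A^k\z\|^2$ therefore increase to infinity with $L$ on the unit sphere of $\Eu$, and they do so uniformly by compactness. Hence $\|\Pi\y\|\to0$ as $T\to\infty$, uniformly over the trajectories considered.

By \eqref{eq:rank}, there is a matrix $D$ with $\Pi BD=\Pi$. Replace $\bu_\tau$ by $\bu_\tau-D\Pi\y$ and all later inputs by zero. The new state at time $\tau+1$ lies in $\Es$, so the new trajectory is admissible and finished at $T$. For fixed $j\le L$, the cost of the stages $0,\dots,\tau+j$ changes by at most $C_j\|\Pi\y\|$, with $C_j$ independent of $T$. The later stages of the new trajectory cost at most $C\sigma^j$ in total. Choose $j$ with $C\sigma^j\le\eta/2$, and then take $T$ large.

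\emph{(b)} A \emph{pattern} $\pi$ is a set of at most $m_0$ pairs $(k,\bm f)$, where $0\le k<T$ and $\bm f$ is a signed coordinate vector. There are at most $(2nT+1)^{m_0}$ patterns. A trajectory \emph{conforms} to $\pi$ if it is finished at $T$, satisfies $\bm f^\tr\x_k\ge1$ for all $(k,\bm f)\in\pi$, and has zero input at every instant not occurring in $\pi$. Conforming trajectories are admissible and form a convex set. Let $X_\pi$ be the set of initial states of conforming trajectories with cost at most $r+1$. It is convex and lies in the ball of radius $\sqrt{(r+1)/q}$.

We first show that $\x_0$ is close to some $X_\pi$. For each event $k\le\tau$, choose $\bm f$ with $\bm f^\tr\x_k\ge1$, and let $\pi$ be the resulting pattern. The sequence $\z_k\triangleq\Au^{k-\tau-1}\Pi\y$, $k\ge0$, is a free motion of the plant. Since $\z_{\tau+L}=\Pi\x_{\tau+L}$, it satisfies
\[
\|\z_k\|\le C\sigma^{\tau+L-k}\qquad(0\le k\le\tau+L).
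\]
Apply the inputs $\bu_0,\dots,\bu_\tau,\bm0,\bm0,\dots$ from the initial state $\x_0-\z_0$. The resulting states equal $\x_k-\z_k$ for $k\le\tau+L$, and equal $A^{k-\tau-1}(I-\Pi)\y$ for $k>\tau$. Up to time $\tau+\lfloor L/2\rfloor$, this trajectory differs from the given one by at most $C\sigma^{L/2}$ in the $\ell_2$-norm of sequences. Its later stages cost at most $C\sigma^L$. Its total cost is thus at most $J+C\sigma^{L/2}$.

For $(k,\bm f)\in\pi$, we have $\bm f^\tr(\x_k-\z_k)\ge1-C\sigma^L$. Dividing the whole trajectory by this last number makes it conform to $\pi$. For large $T$, we have thus found a conforming trajectory with initial state $\x'$ and cost $J'$ such that
\[
\|\x'-\x_0\|\le h,\qquad J'\le J+h,\qquad\text{where }h\triangleq C\sigma^{L/2}\le1 .
\]
In particular, $\x'\in X_\pi$. The number $h$ depends on $T$ but not on the given trajectory.

Let $\mathcal{E}_T$ be the set of points within distance $\sqrt h$ of the boundary of some nonempty $X_\pi$. For a convex set in a fixed ball, the points within distance $s\le1$ of its boundary have volume at most $Cs$. This follows from the coarea formula: the level sets of the signed distance bound convex subsets of a fixed larger ball, so their areas are at most that of its sphere. Hence $\mathcal{E}_T$ has volume at most $C(2nT+1)^{m_0}\sqrt h$.

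Suppose that $\x_0\notin\mathcal{E}_T$. The closed ball of radius $\sqrt h$ about $\x_0$ contains $\x'\in X_\pi$ and misses the boundary of $X_\pi$, so it lies in $X_\pi$. Therefore
\[
\x''\triangleq\x_0+\frac{\x_0-\x'}{\sqrt h}\in X_\pi,\qquad \x_0=\frac{\x'+\sqrt h\,\x''}{1+\sqrt h} .
\]
The same convex combination of the corresponding conforming trajectories starts at $\x_0$. By convexity of the cost, $U_T(\x_0)\le J+h+(r+1)\sqrt h$. Both this error and the volume of $\mathcal{E}_T$ decay exponentially in $T$. \epf

\pf{Theorem~\ref{thm:most}}
Apply Lemma~\ref{lem:push} with $\bxi=A\x$, using $\theta\bv$ as the first input. This gives $r\ge q$ such that $U_T(\x)\le r-2$ whenever $T\ge\nu+1$ and $1\le\|\x\|_\infty\le\varrho$. Take $a$ and the sets $\mathcal{E}_T$ from Lemma~\ref{lem:finish}(b) for this $r$. Let $N$ be large, put $T\triangleq\lfloor N/2\rfloor$, assume that $\x(0)\notin\mathcal{E}_T$, and write $U\triangleq U_T(\x(0))$. Applying Lemma~\ref{lem:finish}(b) to nearly optimal infinite trajectories gives
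\begin{equation}\label{eq:UV}
V_\infty(\x(0))\le U\le V_\infty(\x(0))+e^{-aT}.
\end{equation}

Define
\[
G_t\triangleq\sum_{s=0}^{t-1}\ell(\x(s),\bu(s))+V_N(\x(t)),\qquad \Delta_t\triangleq G_t-U+e^{-aT}.
\]
Then $G_t$ is the cost of the admissible trajectory of length $t+N$ that follows the closed loop until time $t$ and the plan chosen at $t$ afterwards. Suppose that $\Delta_t\le1$. Then $G_t\le r$, so by Lemma~\ref{lem:finish}(b) the first $T$ stages of this trajectory cost at least $U-e^{-aT}$. Its last stage therefore costs at most $\Delta_t$. As $Q,R\succ0$, its terminal state $\bm e$ satisfies $\|\bm e\|^2\le C\Delta_t$. Shifting the plan and appending a zero input, which is always admissible, gives $G_{t+1}\le G_t+\|\bm e\|_Q^2+\|A\bm e\|_P^2$. Hence there is a constant $C_1>1$ such that
\[
\Delta_t\le1\quad\Longrightarrow\quad\Delta_{t+1}\le C_1\Delta_t .
\]
By \eqref{eq:trunc}, $\Delta_0\le C\sigma^{N/2}+e^{-aT}\le e^{-2a_1N}$ for some $a_1>0$ and all large $N$. Choose $\delta'\in(0,\min\{\delta,1/2\})$ with $C_1^{\delta'}\le e^{a_1}$, and put $T'\triangleq\lfloor\delta'N\rfloor$. Induction gives $\Delta_t\le e^{-a_1N}$ for $t\le T'$.

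Now let $\mathcal{E}\triangleq\mathcal{E}_T\cup\mathcal{E}_{T'}$, whose volume is exponentially small in $N$, and assume that $\x(0)\notin\mathcal{E}$. Applying Lemma~\ref{lem:finish}(b) to the closed loop itself gives
\begin{equation}\label{eq:spent}
\sum_{s=0}^{T'-1}\ell(\x(s),\bu(s))\ge U_{T'}(\x(0))-e^{-aT'}\ge U-e^{-aT'} .
\end{equation}
Consequently, $V_N(\x(T'))\le\eta_N\triangleq e^{-a_1N}+e^{-aT'}$. For large $N$ we have $\eta_N<q$, so the plan chosen at $T'$ has no event and the closed loop follows it. Thus $q\|\x(t)\|^2\le\eta_N$ for $T'\le t\le T'+N-1$. This range contains $[\delta N,N]$, which proves \eqref{eq:small} for a small enough $c$. The sum in \eqref{eq:nearopt} is at least the right side of \eqref{eq:spent}, and at most $G_{T'}\le U+e^{-a_1N}$. Together with \eqref{eq:UV}, this proves \eqref{eq:nearopt}. \epf

\pf{Theorem~\ref{thm:rate}}
\emph{(a)} By Theorem~\ref{thm:main}(b), there is $\varrho>1$ such that, for all large $N$, every closed-loop trajectory satisfies $\|\x(t)\|_\infty\le\varrho$ from some time $t_0$ on. By Lemma~\ref{lem:gap}, there is $r\ge q$ such that $V_k(\x)\le r$ for all $k$ whenever $1\le\|\x\|_\infty\le\varrho$. Fix $T$ from Lemma~\ref{lem:finish}(a) with $\eta=\min\{q/4,1\}$. Then fix $T_1\ge T$ such that the error term in \eqref{eq:trunc} is at most $q/4$ for $k\ge T_1$. Applying Lemma~\ref{lem:finish}(a) to an optimal plan of horizon $k$, we get
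\begin{equation}\label{eq:uniform}
V_N(\x)\le U_T(\x)+q/4\le V_k(\x)+q/2\qquad(k,N\ge T_1,\ \ 1\le\|\x\|_\infty\le\varrho).
\end{equation}

Let $N\ge2T_1$, and let $s'>s\ge t_0$ be consecutive events with $s'-s\le N/2$. The plan chosen at $s$ passes through $\x(s')$. By \eqref{eq:uniform},
\[
V_N(\x(s))\ge q+V_{N-(s'-s)}(\x(s'))\ge V_N(\x(s'))+q/2 .
\]
At events after $t_0$, we have $q\le V_N\le r$. A run of consecutive events with all gaps at most $N/2$ therefore has at most $2r/q$ members. A window of $N$ instants contains at most one larger gap, and hence at most $M\triangleq4r/q$ events.

Let $A$ be hyperbolic. If $\{t_1,\dots,t_2\}$ contains no event, then on this interval
\[
\x(t)=A^{t-t_1}(I-\Pi)\x(t_1)+\Au^{t-t_2}\Pi\x(t_2),
\]
so $\|\x(t)\|_\infty\le C(\sigma^{t-t_1}+\sigma^{t_2-t})$. The sum over the interval is at most $C$, whatever its length. A window consists of at most $M$ events and at most $M+1$ such intervals, which proves \eqref{eq:mean}.

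\emph{(b)} Here $\|A^k\x\|\ge\sigma^{-k}\|\x\|/C$, so every nonzero trajectory has a first event. Let $s$ be an event, and suppose that none of $s+1,\dots,s+N-1$ is one. The plan chosen at $s$ then has the inputs $(\bu(s),\bm0,\dots,\bm0)$. Every input sequence of the form $(\bu,\bm0,\dots,\bm0)$ is admissible. Hence $\bu(s)$ minimizes $\|\bu\|_R^2+\|A\x(s)+B\bu\|_W^2$, where
\[
W\triangleq\sum_{k=0}^{N-2}(A^k)^\tr QA^k+(A^{N-1})^\tr PA^{N-1} .
\]
Thus $R\bu(s)+B^\tr W\x(s+1)=\bm0$, which gives
\[
(I+BR^{-1}B^\tr W)\,\x(s+1)=A\x(s).
\]
Since $A$ is invertible, $\|\x(s)\|\ge1$ and $\|W\|\le C^N$, we obtain $\|\x(s+1)\|\ge C^{-N}$. The free motion from $\x(s+1)$ therefore reaches $\mathcal{S}$ within $CN$ steps. \epf

\pf{Proposition~\ref{prop:counter}}
Let $N\ge6$, and consider an event at which $\xi_2=0$. We count time from this event and write predicted times in parentheses. The current values of $\xi_1$ and $\xi_3$ do not affect the future, so we omit their fixed contribution from the cost.

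\emph{Plans of cost less than $2$.} Such a plan has $\|\z(k)\|<1$ for $k<N$, so each further event is caused by a $\xi$-state. It must then come at most two steps after an earlier event. The first two further events, if they exist, thus occur at times $k\le4$. At these times, $|\xi_2(k)|\ge1$ is impossible, because $\xi_3(k+1)$ would cost at least $3.52$. An event with $|\xi_1(k)|\ge1$ costs at least $c_1\triangleq1$, through $v_1(k-1)$ and $\xi_1(k)$. An event with $|\xi_3(k)|\ge1$ has $k\ge2$ and costs at least $c_2\triangleq0.88\,(\frac14+\frac14+1)=1.32$, through $v_2(k-2)$, $\xi_2(k-1)$ and $\xi_3(k)$. Different events involve different terms of the cost. Hence the plan has either no further event (type $0$) or exactly one, at time $j\in\{1,2\}$ (type $j$).

The $\xi$-part of the cost of a type $j$ plan is at least $c_j$, where $c_0\triangleq0$. Equality requires all inputs $v_1,v_2$ to vanish, except that $|v_1(0)|=1$ if $j=1$ and $|v_2(0)|=1/2$ if $j=2$. With these inputs, any values of $w(0)$ and $w(j)$ are admissible. Let $J_j$ be $c_j$ plus the minimum of the $\z$-part over those values. If $\min_jJ_j<2$, then every optimal plan is of the form just described, for an index $j$ that attains this minimum. If that index is $1$ or $2$, the next closed-loop event occurs after $j$ steps and again has $\xi_2=0$.

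\emph{The limit of long horizons.} Put $\bg_j\triangleq O^{-j}\bg$, so that $\bg_{\pm1}=(1,0,\pm\sqrt3)$ and $\bg_{\pm2}=(1,-\sqrt3,0)$. Unit vectors $\bh_j$ orthogonal to $\bg_0$ and $\bg_j$ are
\[
\bh_{\pm1}=\tfrac1{\sqrt5}(\sqrt3,-1,\mp1),\qquad \bh_{\pm2}=(0,0,1).
\]
They satisfy $O^j\bh_j=\pm\bh_{-j}$ and
\[
(\bh_{-1}^\tr\bh_1)^2=0.36,\qquad(\bh_{-1}^\tr\bh_2)^2=(\bh_{-2}^\tr\bh_1)^2=0.2,\qquad(\bh_{-2}^\tr\bh_2)^2=1 .
\]
Let $b_N\triangleq(2\sum_{k<N}\lambda^{2k})^{1/2}$, $\bzeta\triangleq b_N\z(0)$ and $a_i\triangleq b_N\lambda^{-i}w(i)$. Then
\[
b_N\z(k)=\lambda^kO^k\Big(\bzeta+\sum_{i<k}a_i\bg_i\Big).
\]
For $j\in\{1,2\}$, the $\z$-part of the cost is therefore a quadratic form in $(\bzeta,a_0,a_j)$. As $N\to\infty$, its coefficients converge to those of $\|\bzeta+a_0\bg_0+a_j\bg_j\|^2$. The same holds for type $0$ with the last term omitted. Since $\bg_0$ and $\bg_j$ are linearly independent, minima and minimizers converge uniformly for bounded $\bzeta$.

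Let $\bzeta^\perp$ be the component of $\bzeta$ orthogonal to $\bg_0$, and put $y\triangleq\|\bzeta^\perp\|^2$. In the limit,
\[
J_0=y,\qquad J_j=c_j+(\bh_j^\tr\bzeta)^2\quad(j=1,2),
\]
and after a type $j$ plan the scaled state at the next event is
\[
\bzeta^+=\lambda^jO^j(\bzeta+a_0\bg_0)=\lambda^j\big(\pm(\bh_j^\tr\bzeta)\,\bh_{-j}-a_j\bg_0\big).
\]
Thus $(\bzeta^+)^\perp$ is parallel to $\bh_{-j}$, and $y^+=\lambda^{2j}(\bh_j^\tr\bzeta)^2$. The limiting minimizer $a_j$ depends linearly on $\bzeta^\perp$ alone, so $\|\bzeta^+\|\le C_0\sqrt y$ for some constant $C_0\ge1$.

\emph{An invariant set.} For $\phi\ge0$, let $\mathcal{K}_\phi$ be the compact set of all $\bzeta$ with $\|\bzeta\|\le2C_0+1$ that satisfy one of the following conditions:
\begin{itemize}
\item[(A)] $1.8\le y\le2.2$, and $\bzeta^\perp$ makes an angle at most $\phi$ with $\pm\bh_{-1}$;
\item[(B)] $3.2\le y\le3.7$, and $\bzeta^\perp$ makes an angle at most $\phi$ with $\pm\bh_{-2}$.
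\end{itemize}
We first evaluate the limiting formulas for $\phi=0$.

In case (A), $(J_0,J_1,J_2)=(y,\;1+0.36y,\;1.32+0.2y)$. The minimum is at most $1.76$, which is less than both $J_0$ and $2$. Type $1$ is strictly best for $y\le1.99$, and type $2$ is strictly best for $y\ge2.01$. Type $1$ with $y\le2.01$ gives $y^+=1.0404\,y\in(1.87,2.1)$ and leads to (A). Type $2$ with $y\ge1.99$ gives $y^+=1.67042\,y\in(3.3,3.68)$ and leads to (B).

In case (B), $(J_0,J_1,J_2)=(y,\;1+0.2y,\;1.32+y)$. Type $1$ is strictly best and costs at most $1.74$. It gives $y^+=0.578\,y\in(1.84,2.14)$ and leads to (A).

In all cases, $\|\bzeta^+\|<2C_0$. The cost comparisons and the inclusions for $y^+$ are strict and hold on compact sets, so they persist on $\mathcal{K}_\phi$ for some $\phi>0$. Fix this $\phi$. The limiting maps produce the directions $\pm\bh_{-j}$ exactly. By uniform convergence, for all large $N$ every optimal plan at a point of $\mathcal{K}_\phi$ has type $1$ or $2$ and leads to $\bzeta^+\in\mathcal{K}_\phi$.

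Finally, start from $(\xi_1,\xi_2,\xi_3)=(1,0,0)$ and $\z(0)=\sqrt2\,\bh_{-1}/b_N$. Then $\|\x(0)\|_\infty=1$ and $\bzeta\in\mathcal{K}_\phi$. By induction, every event is followed by another within two steps. \epf

\end{document}
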